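# The Distributions that Directional Outlyingness Standardizes Exactly, with an Application to Halfspace Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional outlyingness (DO) of Rousseeuw, Raymaekers and Hubert standardizes each projection of a distribution by its median and two scales, one for each half. We ask when this works exactly, so that a given DO value corresponds to the same tail probability in every direction. Under finite fourth moments we give the complete answer in every dimension $d\ge2$. The solutions are the elliptical distributions and one new family of skewed distributions, whose DO contours are ellipsoids with a common focus. In each dimension and at each skewness they are the affine images of the scale mixtures of a single explicit distribution, which extends Schoenberg's representation. Skewness forces the density of every projection to be unbounded at its median, and we find the sharp exponent. Among distributions with finite variance and smooth depth regions, the same family consists of those for which the DO and the halfspace depth have the same contours.

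## 1 Introduction

Many outlier detection methods look at all univariate projections of the data and keep the one in which a point stands out most. This only treats directions fairly if their standardized values are comparable. The Stahel-Donoho outlyingness (SDO) uses one location and one scale per direction (Stahel, 1981; Donoho, 1982). For elliptical distributions this is exact, as all standardized projections have the same distribution.

To handle skewed data, Dyckerhoff (2004) and Brys et al. (2005) used different scales on the two sides of the median. Rousseeuw et al. (2018) proposed the *directional outlyingness* (DO), which estimates a robust scale from each half sample. Their bias curves and influence functions are derived at symmetric distributions, and their evidence on skewed distributions comes from data and simulation. This leaves a basic question open. Which distributions are to the DO what the elliptical ones are to the SDO? It is not even clear that a skewed one exists when $d\ge2$.

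The version with one scale has a long history. Schoenberg (1938) and Cambanis et al. (1981) represented the spherical and elliptical distributions as scale mixtures of uniform distributions on spheres. Eaton (1981) asked which symmetric laws can be shared, up to scale, by all projections of a random vector. With finite variance the vector must be elliptical, and Koldobsky (2009) gives restrictions in general. In that theory all projections are symmetric. Univariate two-piece distributions are also classical (Wallis, 2014). However, the multivariate versions of Ferreira and Steel (2007) are built from independent two-piece coordinates, and their other projections have a different form (Pinheiro, 2012). We have not found the question with two scales in the literature.

In this paper we answer it. Skewed solutions exist in every dimension and with any amount of skewness. We call them *focal* distributions, and prove that there are no other solutions with finite fourth moments. We also find the price of skewness: a balanced distribution in this class is elliptical as soon as one projection has a bounded density.

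Section 2 constructs the focal distributions and states the characterization. Section 3 derives the restrictions that skewness imposes on the shape of the projections. Section 4 applies the results to halfspace depth, and Section 5 concludes. The proofs are in the supplementary material.

## 2 A Notion of Balance

### 2.1 Definition

Throughout, $X$ is a random vector in $\mathbb R^d$ with $d\ge2$ that puts no mass on any hyperplane. For $v\ne0$ let $m(v)$ be the median of $v^TX$, taking the midpoint if it is not unique, so $m(-v)=-m(v)$. Let $s_o(v)$ be the median of the upper half of $v^TX-m(v)$, divided by $\Phi^{-1}(0.75)$. The scale above the median is given by

$$s_a^2(v)=\text{const}\cdot s_o^2(v)\;E\,\rho_c\!\left(\frac{(v^TX-m(v))_+}{s_o(v)}\right),\qquad \rho_c(t)=\min(t^2/c^2,1).$$

The scale below the median is $s_a(-v)$. Therefore the DO of a point $x$ can be written as

$$\mathrm{DO}(x)=\sup_{v\ne0}\frac{v^Tx-m(v)}{s_a(v)}. \tag{1}$$

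Borrowing a term from Beran (1988), we call $X$ *balanced* if, for each $t\geq0$, the probability that $v^TX-m(v)$ exceeds $t\,s_a(v)$ does not depend on $v$. Equivalently, there are a function $s>0$ and a random variable $R>0$ such that

$$P\big(v^TX-m(v)>t\,s(v)\big)=\tfrac12P(R>t)\qquad\text{for all }v\ne0,\ t\ge0. \tag{2}$$

Indeed, (2) implies that $s_a$ is a constant multiple of $s$. Applying (2) to $v$ and $-v$ shows that $v^TX$ is an equal mixture of $m(v)+s(v)R$ and $m(v)-s(-v)R$.

Note that balance is affine invariant and does not depend on the choice of one-sided scale estimator. Also note that $m$ is not assumed to be linear, and $s$ is not assumed to be convex.

### 2.2 Focal Distributions

Fix $0\le\lambda<1$ and put $k=(d-1)/2$. Define

$$N(x)=\|x\|-\lambda x_1,\qquad h(v)=\|Dv\|+\lambda(Dv)_1, \tag{3}$$

where $D$ is the diagonal matrix with first entry $(1-\lambda^2)^{-1}$ and other entries $(1-\lambda^2)^{-1/2}$. The set $\{N\le1\}$ is an ellipsoid with eccentricity $\lambda$ and a focus at the origin, and $h$ is its support function.

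We need an auxiliary random variable $H(\beta)\in(0,1]$ for each $\beta\in[-1,\lambda]$. Write $o(z)=z/(1-z)$ and $z^*=(1+\lambda)/2$. Start from $z=(1+\beta)/2$ and $H=1$, and draw new independent uniform variables $V,V'$ on $(0,1)$ in each round:

1. Put $y=1-(1-z)V^{1/k}$. If $y\ge z^*$, stop and return $H$.
2. Otherwise put $z=y\,(V')^{1/(k+1)}$, multiply $H$ by $o(z)/o(y)$, and go back to step 1.

Each round stops with probability at least $(1-z^*)^k$, so the algorithm terminates. Its moments involve the Gauss hypergeometric function $F$, through

$$M_q(\beta)=\frac{\Gamma(q+d)\,\Gamma(k+1)}{\Gamma(d)\,\Gamma(q+k+1)}\;\frac{F(-k,k+1;q+k+1;z)}{(1-z)^k},\qquad z=\frac{1+\beta}2. \tag{4}$$

**Lemma 1.** *For $q\ge0$ it holds that $E\,H(\beta)^q=M_q(\beta)/M_q(\lambda)$. Moreover, $P(H(\beta)=1)=\big((1-\lambda)/(1-\beta)\big)^k$.*

From here on $U$ is uniform on the unit sphere.

**Lemma 2.** *For $q>0$ and $v\neq 0$,*

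$$E\left[\left(\frac{v^TU}{N(U)}\right)_+^q M_q(\lambda U_1)\right]=\tfrac12\,h(v)^q.$$

We now define

$$\Theta_\lambda=H(\lambda U_1)\,\frac{U}{N(U)},\qquad R_\lambda=B\,H(-1). \tag{5}$$

In the first expression the algorithm is run after drawing $U$. In the second, $B$ is an independent $\mathrm{Beta}(k+1,k)$ variable. Thus $\Theta_\lambda$ is obtained by taking a point on the ellipsoid, in a uniform direction from the focus, and shrinking it toward the focus by a random factor. For $\lambda=0$ there is no shrinking and $\Theta_0=U$.

**Proposition 1.** *The vector $\Theta_\lambda$ satisfies (2) with $m=0$, $s=h$ and $R=R_\lambda$. Moreover, $E\,R_\lambda^q=1/M_q(\lambda)$ for $q\ge0$.*

We say that $X$ is *focal* with skewness $\lambda$ if

$$X\overset{d}{=}\mu+S\,A\,\Theta_\lambda \tag{6}$$

for a vector $\mu$, a nonsingular matrix $A$, and a random variable $S>0$ independent of $\Theta_\lambda$. For $\lambda=0$ this is the usual representation of an elliptical distribution.

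By Proposition 1, a focal $X$ satisfies (2) with $m(v)=v^T\mu$, $s(v)=h(A^Tv)$ and $R=SR_\lambda$. After moving a constant from $S$ to $A$ we may assume $s=s_a$, and then (1) becomes

$$\mathrm{DO}(x)=\|y\|-\lambda y_1\qquad\text{with }\ y=A^{-1}(x-\mu). \tag{7}$$

So the DO is a Mahalanobis-type distance minus a linear function. We also obtain $\mathrm{DO}(X)\overset d=S\,H(\lambda U_1)$, which gives exact cutoffs at the model.

By (3), the largest value of $s_a(v)/s_a(-v)$ is $(1+\lambda)/(1-\lambda)$. Hence $\lambda$ is the maximal Bowley skewness over all projections, a quantity used as a diagnostic by Banerjee and Deb (2026).

### 2.3 Characterization

We first show that no other distribution has the same medians and scales as a focal one while being balanced. This extends Schoenberg's theorem, which is the case $\lambda=0$, and it needs no moments.

**Proposition 2.** *Let $R>0$ be a random variable. A random vector $X$ satisfying (2) with $m=0$ and $s=h$ exists if and only if $R\overset d=SR_\lambda$ for some independent $S>0$. In that case $X\overset d=S\Theta_\lambda$.*

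The main result says that no other medians and scales are possible.

**Proposition 3.** *Assume one of the following:*

*(i) $E\|X\|^4<\infty$;*

*(ii) $E\|X\|^2<\infty$ and $\mathrm{DO}(\mu)=0$ for some point $\mu$.*

*Then $X$ is balanced if and only if it is focal.*

The exponent 2 in (ii) cannot be lowered. A vector of independent, identically distributed symmetric stable variables with index in $(1,2)$ is balanced, and its DO contours are not ellipsoids.

Under (i) the main difficulty is to prove that the median $m(v)$ is linear. The proof uses a moment inequality whose only case of equality corresponds to equal masses at the vertices of a triangle. That distribution, which our standing assumption excludes, does have two-piece projections and a nonlinear median.

## 3 The Price of Skewness

### 3.1 Behavior at the Median

Proposition 2 tells us which shapes $R$ are compatible with skewness $\lambda$. It turns out that they all concentrate near zero.

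**Proposition 4.** *Let $0<\lambda<1$. The function $p\mapsto M_{-p}(\lambda)$ has a smallest positive zero $\gamma=\gamma_d(\lambda)$, and $\gamma<1$. Every focal distribution with skewness $\lambda$ has $E\,R^{-\gamma}=\infty$, whereas $E\,R_\lambda^{-p}<\infty$ for all $p<\gamma$. Furthermore,*

$$\tfrac17(1-\lambda^2)^{d/2}\;\le\;\gamma_d(\lambda)\;\le\;2\big(1+(d-2)\lambda^2\big)(1-\lambda^2)^{(d-3)/2}. \tag{8}$$

A density of $R$ that is bounded near zero would give $E\,R^{-p}<\infty$ for all $p<1$. So under the assumptions of Proposition 3, **a balanced distribution is elliptical as soon as one projection has a bounded density near its median.** The DO is then a constant multiple of the SDO.

In particular, suppose that every projection of $X$ consists of two half-normal pieces with mass $1/2$ each. Then $X$ is gaussian. No skewed multivariate distribution has this property.

### 3.2 Effect of the Dimension

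In odd dimensions everything can be expressed through a Krawtchouk polynomial. Below $(a)_j=a(a+1)\cdots(a+j-1)$.

**Proposition 5.** *Let $0<\lambda<1$.*

*(i) If $d=2k+1$ is odd, then*

$$M_{-p}(\lambda)=\sum_{j=0}^k\frac{(-k)_j(-p)_j}{(-2k)_j\,j!}\left(\frac2{1-\lambda}\right)^j.$$

*This polynomial in $p$ has $k$ positive zeros $\gamma=p_1<\dots<p_k$, and $R_\lambda\overset d=\prod_{j=1}^kV_j^{1/p_j}$ for independent uniform variables $V_j$ on $(0,1)$.*

*(ii) Let $X$ be focal with skewness $\lambda$ in dimension $d\ge3$, and let $d'$ be the largest odd integer with $d'\le d$. Then the interquartile range $L$ of $\log R$ satisfies*

$$L\ge\frac1{2\gamma_{d'}(\lambda)}\ge\frac{(d-2)\lambda^2}{4}.$$

For instance, $\gamma_3(\lambda)=1-\lambda$ and $\gamma_5(\lambda)=\big(4-3\lambda-\sqrt{4-3\lambda^2}\big)/2$.

By (ii), a fixed shape $R$ only allows skewness of order $d^{-1/2}$. By (ii) and (8), a fixed skewness requires the spread of $\log R$ to grow exponentially with $d$. Rousseeuw et al. (2018) note, citing Diaconis and Freedman (1984), that the two scales become similar in most directions when the dimension grows. For focal distributions with a given shape this holds in all directions.

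As an illustration take $d=3$, where $R_\lambda\overset d=V^{1/(1-\lambda)}$. By Khintchine's theorem the scale mixtures of a uniform variable are those with a nonincreasing density. Therefore $R$ is admissible if and only if it has a density $g$ for which $r^\lambda g(r)$ is nonincreasing.

Taking $S\sim\mathrm{Gamma}(2-\lambda)$ yields $R\sim\mathrm{Gamma}(1-\lambda)$, and $S\Theta_\lambda$ then has the density

$$f(x)=\frac{\big(r+\lambda-\lambda x_1/\|x\|\big)\,r^{-\lambda}e^{-r}}{4\pi\,\Gamma(1-\lambda)\,\|x\|^2},\qquad r=\|x\|-\lambda x_1.$$

To verify this, compare the moments of $r$ given $x/\|x\|$ with Lemma 1, using $M_q(\beta)=1+q/(1-\beta)$. For $\lambda=1/2$, each half of each projection is a multiple of a $\chi^2_1$ variable. Along the first axis the upper scale is three times the lower one.

## 4 Application to Halfspace Depth

The halfspace depth of $x$ is $\mathrm{HD}(x)=\inf_{v\neq0}P(v^TX\ge v^Tx)$, with regions $D_\alpha=\{\mathrm{HD}\ge\alpha\}$. We call a region *smooth* if it is a convex body with a unique supporting hyperplane at each boundary point. Smooth regions determine the distribution (Kong and Zuo, 2010), but few examples are known.

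The survey of Nagy et al. (2019) lists the $\alpha$-symmetric distributions as the main class whose depth can be computed exactly. Giorgi and McNeil (2016) showed that the skew-Cauchy distribution also has ellipsoidal regions. That distribution has no mean, and it is not balanced because its quantile skewness varies with the level. The focal distributions provide skewed examples with explicit depth, which may have bounded support. They are also the only distributions with finite variance whose regions are smooth and have the following properties.

**Proposition 6.** *Assume that $E\|X\|^2<\infty$ and that the support of every projection is an interval. Then the following are equivalent:*

*(i) $X$ is focal;*

*(ii) for each $0<\alpha<1/2$ the region $D_\alpha$ is smooth and equals $\{\mathrm{DO}\le t_\alpha\}$ for some $t_\alpha$;*

*(iii) for each $0<\alpha<1/2$ the region $D_\alpha$ is smooth and equals $\mu+t_\alpha K$ for some $t_\alpha>0$, where the point $\mu$ and the convex body $K$ do not depend on $\alpha$.*

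*In that case $\mathrm{HD}(x)=\frac12P\big(R\ge\mathrm{DO}(x)\big)$, with $R$ as in (2) for $s=s_a$.*

Note that (iii) does not mention the DO. It shows that smooth depth regions which are dilates about a common point must be ellipsoids, but that this point need not be their center.

## 5 Conclusion

Rescaling the two halves of each projection is exact for the focal distributions, and under finite fourth moments for no others. At these models the DO has a closed form, its distribution can be sampled exactly, and it ranks points as the halfspace depth does. The skewed members have projections with unbounded densities, and they become more extreme as the dimension grows. For other skewed distributions with finite fourth moments, such as the skew normal, the meaning of a DO value necessarily depends on the direction.

All these results concern the population DO. We have not determined the smallest moment order for which Proposition 3(i) holds, and we have not classified the balanced distributions with infinite variance.

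## References

Banerjee, S. and Deb, S. (2026). Projection diagnostics for directional asymmetry and tail-ratio departure in multivariate data. arXiv:2606.03670.

Beran, R. (1988). Balanced simultaneous confidence sets. *J. Amer. Statist. Assoc.* 83, 679–686.

Brys, G., Hubert, M. and Rousseeuw, P.J. (2005). A robustification of independent component analysis. *J. Chemometrics* 19, 364–375.

Cambanis, S., Huang, S. and Simons, G. (1981). On the theory of elliptically contoured distributions. *J. Multivariate Anal.* 11, 368–385.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 793–815.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapters 15 and 18.

Donoho, D. (1982). Breakdown properties of multivariate location estimators. Qualifying paper, Harvard University.

Dyckerhoff, R. (2004). Data depths satisfying the projection property. *Allg. Stat. Arch.* 88, 163–190.

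Eaton, M.L. (1981). On the projections of isotropic distributions. *Ann. Statist.* 9, 391–400.

Ferreira, J.T.A.S. and Steel, M.F.J. (2007). A new class of skewed multivariate distributions with applications to regression analysis. *Statist. Sinica* 17, 505–529.

Giorgi, E. and McNeil, A.J. (2016). On the computation of multivariate scenario sets for the skew-t and generalized hyperbolic families. *Comput. Statist. Data Anal.* 100, 205–220.

Koldobsky, A. (2009). A note on positive definite norm dependent functions. *IMS Collections* 5, 30–36.

Kong, L. and Zuo, Y. (2010). Smooth depth contours characterize the underlying distribution. *J. Multivariate Anal.* 101, 2222–2226.

Nagy, S., Schütt, C. and Werner, E.M. (2019). Halfspace depth and floating body. *Stat. Surv.* 13, 52–118.

Pinheiro, M. (2012). Marginal distributions of random vectors generated by affine transformations of independent two-piece normal variables. *J. Probab. Stat.*, Article 758975.

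Rousseeuw, P.J., Raymaekers, J. and Hubert, M. (2018). A measure of directional outlyingness with applications to image data and video. *J. Comput. Graph. Statist.* 27, 345–359. arXiv:1608.05012.

Schoenberg, I.J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39, 811–841.

Stahel, W. (1981). *Robuste Schätzungen*. PhD thesis, ETH Zürich.

Wallis, K.F. (2014). The two-piece normal, binormal, or double Gaussian distribution: its origin and rediscoveries. *Statist. Sci.* 29, 106–112.

Widder, D.V. (1941). *The Laplace Transform*. Princeton University Press.

## SUPPLEMENTARY MATERIAL

**Proof of Lemma 1.** We have $H=1$ exactly when the first round stops. This has probability $((1-z^*)/(1-z))^k$, which is the second claim.

Let $n(z)$ be the expectation of $H^q$ when starting from $z\in[0,z^*]$. Conditioning on the first round gives

$$n(z)=\left(\frac{1-z^*}{1-z}\right)^k+(Tn)(z),$$

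where

$$(Tn)(z)=\int_z^{z^*}\frac{k(1-y)^{k-1}}{(1-z)^k}\int_0^y\frac{(k+1)x^k}{y^{k+1}}\left(\frac{o(x)}{o(y)}\right)^qn(x)\,dx\,dy .$$

On bounded functions, $T$ has norm at most $1-(1-z^*)^k<1$.

Now put $f(z)=F(-k,k+1;q+k+1;z)$. The hypergeometric equation reads $z(1-z)f''+(q+k+1-2z)f'+k(k+1)f=0$, that is,

$$\big(z(1-z)\,o(z)^{q+k}f'(z)\big)'=-k(k+1)\,o(z)^{q+k}f(z).$$

Integrating from $0$ to $y$, and then from $z$ to $z^*$, yields

$$f(z)=f(z^*)+\int_z^{z^*}\frac{k(k+1)}{y(1-y)}\int_0^y\left(\frac{o(x)}{o(y)}\right)^{q+k}f(x)\,dx\,dy.$$

The bounded function $\tilde n(z)=M_q(2z-1)$ is a constant multiple of $f(z)/(1-z)^k$, so

$$\tilde n(z)=M_q(\lambda)\left(\frac{1-z^*}{1-z}\right)^k+(T\tilde n)(z).$$

Since $T$ is a contraction, $\tilde n=M_q(\lambda)\,n$. Finally, $M_q(\lambda)\neq0$ because $\tilde n(0)>0$. ∎

**Proof of Lemma 2.** We first derive a series for $M_q$. Euler's transformation (DLMF 15.8.1) gives

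$$\frac{F(-k,k+1;q+k+1;z)}{(1-z)^k}=(1-z)^q\,F(q,q+d;q+k+1;z). \tag{9}$$

Gauss's second summation theorem (DLMF 15.4.28) states that

$$F\big(a,b;\tfrac{a+b+1}2;\tfrac12\big)=\frac{\sqrt\pi\;\Gamma(\frac{a+b+1}2)}{\Gamma(\frac{a+1}2)\Gamma(\frac{b+1}2)}.$$

It applies to the last factor in (9) and to all its derivatives, since differentiating raises each parameter by one. The $n$-th derivative of that factor with respect to $\beta$ at $\beta=0$ is therefore

$$2^{-n}(q)_n(q+d)_n\,\frac{\sqrt\pi\;\Gamma(q+k+1)}{\Gamma(\frac{q+n+1}2)\Gamma(\frac{q+d+n+1}2)}.$$

Use the duplication formula and $E|U_1|^q=\Gamma(\frac{q+1}2)\Gamma(\frac d2)/\big(\sqrt\pi\,\Gamma(\frac{q+d}2)\big)$. For $q>-1$, $q\ne0$ and $|\beta|<1$ we obtain

$$M_q(\beta)=\frac{(1-\beta)^q\,G_q(\beta)}{E|U_1|^q},\qquad G_q(\beta)=\sum_{n\ge0}\frac{\Gamma(\frac{q+n}2)\Gamma(\frac{q+d+n}2)}{\Gamma(\frac q2)\Gamma(\frac{q+d}2)}\frac{(2\beta)^n}{n!}. \tag{10}$$

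For $q>0$ this says that $G_q(\beta)=E\exp(\beta\chi_q\chi_{q+d})$, where the factors are independent chi variables.

Take $\|v\|=1$. Since $N(U)=1-\lambda U_1$, we must compute $I=E[(v^TU)_+^qG_q(\lambda U_1)]$. Below, $C$ denotes positive constants that depend only on $q$ and $d$.

Let $\xi$ be standard gaussian in $\mathbb R^d$. The density of $\chi_{q+d}$ is proportional to $r^q$ times that of $\|\xi\|$. Hence

$$I=C\int_0^\infty x^{q-1}e^{-x^2/2}\,E\big[(v^T\xi)_+^q\,e^{\lambda x\xi_1}\big]dx=C\int_0^\infty x^{q-1}e^{-(1-\lambda^2)x^2/2}\,E(\xi_1+\lambda v_1x)_+^q\,dx.$$

Put $a=\lambda v_1/\sqrt{1-\lambda^2}$ and rescale $x$ by $\sqrt{1-\lambda^2}$. Then substitute $\xi_1=(w-a)x$ and integrate out $x$. This gives

$$I=C(1-\lambda^2)^{-q/2}\int_0^\infty\frac{w^q\,dw}{(1+(w-a)^2)^{q+1/2}}.$$

We now use the Cauchy-Schlömilch substitution $y=\sqrt w-\eta/\sqrt w$, with $\eta=\sqrt{1+a^2}$. It satisfies

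$$1+(w-a)^2=w\big(y^2+2(\eta-a)\big),\qquad \frac{dw}{\sqrt w}=\Big(1+\frac y{\sqrt{y^2+4\eta}}\Big)dy.$$

The odd term integrates to zero, so the integral equals

$$\int_{-\infty}^\infty\big(y^2+2(\eta-a)\big)^{-q-1/2}dy=C(\eta-a)^{-q}=C(\eta+a)^q.$$

By (3) we have $(\eta+a)/\sqrt{1-\lambda^2}=h(v)$, so $I=C\,h(v)^q$. Taking $\lambda=0$ shows that $C=\frac12E|U_1|^q$. Together with (10) this proves the lemma. ∎

**Proof of Proposition 1.** By (4) we have $E\,B^q=1/M_q(-1)$, so Lemma 1 yields $E\,R_\lambda^q=1/M_q(\lambda)$. Lemmas 1 and 2 give, for all $q>0$,

$$E(v^T\Theta_\lambda)_+^q=\frac{h(v)^q}{2M_q(\lambda)}=\tfrac12E\big(h(v)R_\lambda\big)^q.$$

The direction of $\Theta_\lambda$ is uniform, so $v^T\Theta_\lambda$ is positive with probability $1/2$. Bounded variables are determined by their moments. Hence $v^T\Theta_\lambda$, given that it is positive, is distributed as $h(v)R_\lambda$. This variable has a density and its support contains $0$, so the median is $0$ and (2) holds. ∎

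**Proof of Proposition 2.** Sufficiency follows from Proposition 1. Conversely, let $X$ satisfy (2) with $m=0$ and $s=h$. In all products below the factors are independent.

The vectors $R_\lambda X$ and $R\,\Theta_\lambda$ both satisfy (2) with $m=0$, $s=h$ and the variable $RR_\lambda$. By the Cramér-Wold theorem they have the same distribution.

Condition both vectors on their direction lying in the cap $C_j=\{u:\|u\|=1,\ u_1>1-1/j\}$, which has positive probability, and apply $N$. We obtain

$$R_\lambda S_j\overset d=R\,H_j.$$

Here $S_j$ is distributed as $N(X)$ given $X/\|X\|\in C_j$, and $H_j$ as $H(\lambda U_1)$ given $U\in C_j$.

By Lemma 1, $P(H_j=1)\to1$. So $\log R_\lambda+\log S_j$ converges in distribution to $\log R$, which implies that the sequence $\log S_j$ is tight. Along a subsequence it converges to some $\log S$, and then $R\overset d=SR_\lambda$. Finally, $X$ and $S\Theta_\lambda$ have the same projections, so they have the same distribution. ∎

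**Proof of Proposition 3.** Focal distributions are balanced by Proposition 1. For the converse assume (2), and put

$$\sigma(v)=\frac{s(v)+s(-v)}2,\qquad\delta(v)=\frac{s(v)-s(-v)}2.$$

Let $Z$ be $R$ times an independent random sign. Then

$$v^TX\overset d=m(v)+\sigma(v)Z+\delta(v)R. \tag{11}$$

Note that $R$ has no atoms, and that it has as many finite moments as $X$.

*Case (ii).* From $\mathrm{DO}(\mu)=0$ we get $v^T\mu\le m(v)$ for all $v$. Equality holds because both sides are odd. So we may translate $X$ to have $m=0$. Then (11) gives

$$E(v^TX)=\delta(v)\,ER,\qquad E(v^TX)^2=\big(\sigma^2(v)+\delta^2(v)\big)ER^2.$$

Thus $\delta(v)=v^T\ell$ is linear and $\sigma^2(v)=v^T\Sigma v$ is a quadratic form, which is positive definite since $s>0$.

Choose $W$ with $WW^T=\Sigma$ and $W^{-1}\ell=(\lambda,0,\dots,0)^T$, where $\lambda\geq0$. Then $s(v)=\|W^Tv\|+\lambda(W^Tv)_1$, and $s>0$ forces $\lambda<1$. With $A=WD^{-1}$ we have $s(v)=h(A^Tv)$. Applying Proposition 2 to $A^{-1}X$ shows that $X$ is focal.

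*Case (i).* It suffices to show that $m$ is linear, because then the DO vanishes at a point and case (ii) applies. By affine invariance assume that $X$ has mean zero and identity covariance matrix. Rescale $s$ so that $ER=1$. Then $m=-\delta$.

Put $t=\operatorname{Var}R>0$ and define the orthonormal variables

$$Y_1=Z/\sqrt{1+t},\qquad Y_2=(R-1)/\sqrt t.$$

For a unit vector $v$ write $x=\sqrt t\,\delta(v)$. Since $v^TX$ has variance one, (11) becomes

$$v^TX\overset d=\sqrt{1-x^2}\;Y_1+x\,Y_2.$$

Mixed moments with an odd power of $Y_1$ vanish. So the third and fourth moments of $v^TX$ are

$$T_3(x)=3x(1-x^2)\,E[Y_1^2Y_2]+x^3\,EY_2^3,$$

$$T_4(x)=(1-x^2)^2\,EY_1^4+6x^2(1-x^2)\,E[Y_1^2Y_2^2]+x^4\,EY_2^4.$$

The number $E[Y_1^2Y_2]$ is a positive multiple of $\operatorname{Cov}(R^2,R)>0$. Hence the polynomial $T_3$ has degree 1 or 3.

Next we show that $T_4$ is not constant. If it were, then $EY_1^4=3E[Y_1^2Y_2^2]=EY_2^4$. Put $\kappa=EY_2^4$ and $g=\sqrt t\,EY_2^3$. Using $Y_1^2=(1+\sqrt t\,Y_2)^2/(1+t)$, these two equations become

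$$3+6g=\kappa(1-2t),\qquad 1+6t+4tg=\kappa(1+2t).$$

With $\Delta=3+4t+4t^2$, their solution is $\kappa=3(1+4t)/\Delta$ and $g=-(1+t+6t^2)/\Delta$. It follows that

$$E\big(Y_2^2-Y_2\,EY_2^3-1\big)^2=\kappa-1-\frac{g^2}t=-\frac{(1-2t)^2(1+t)^2(1+4t)}{t\,\Delta^2}\le0.$$

So $Y_2$ takes at most two values, which is impossible as $R$ has no atoms. Therefore the even polynomial $T_4$ has degree 2 or 4.

For a nonconstant polynomial $T$, the field $\mathbb R(x)$ has degree $\deg T$ over $\mathbb R(T)$. Its degree over $\mathbb R(T_3,T_4)$ thus divides both $\deg T_3$ and $\deg T_4$, so it equals one. Hence there are bivariate polynomials $\Psi_1,\Psi_2$ with

$$x\,\Psi_2\big(T_3(x),T_4(x)\big)=\Psi_1\big(T_3(x),T_4(x)\big), \tag{12}$$

where $\Psi_2(T_3(x),T_4(x))$ is not the zero polynomial.

We also need that $\delta$ is continuous. Let $r_p$ be the quantile function of $R$. The $(1+p)/2$ quantile of $v^TX$ is $m(v)+s(v)r_p$. It is continuous in $v$ whenever $p$ is a continuity point of $r_p$, because the distribution of $v^TX$ depends continuously on $v$. Taking two such points with different values of $r_p$ shows that $m$ and $s$ are continuous.

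Now let $v$ run through a great circle, parametrized by $\zeta=e^{i\theta}$. Then $x=x(\zeta)$ is continuous and odd. For $n=3,4$ the moment $T_n(x(\zeta))=E(v^TX)^n$ is a Laurent polynomial $P_n(\zeta)$ with exponents between $-n$ and $n$.

Suppose $x$ is not identically zero. Then it takes infinitely many values, so $\Psi_2(P_3,P_4)\not\equiv0$. By (12), $x(\zeta)$ agrees with a rational function $\phi(\zeta)$ at all but finitely many points of the circle.

The identity $T_4(\phi)=P_4$ then holds between rational functions. It shows that $\phi$ can only have poles at $0$ and $\infty$, of order at most $4/\deg T_4\le2$. As $\phi$ is odd, $\phi(\zeta)=c_1\zeta+c_2/\zeta$.

So the homogeneous function $\delta=-m$ is linear on every two-dimensional subspace, and hence it is linear. ∎

**Proof of Proposition 4.** The function $q\mapsto M_q(\lambda)$ is analytic for $\operatorname{Re}q>-k-1$. From (4) and (9) we find

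$$M_0(\lambda)=1,\qquad M_{-1}(\lambda)=-\frac{\lambda}{1-\lambda}<0.$$

So $\gamma$ exists and lies in $(0,1)$.

The function $E\,R_\lambda^q$ is the Laplace transform of the nonnegative variable $-\log R_\lambda$. Such a transform is singular at the real point of its abscissa of convergence (Widder, 1941, Chapter II, Theorem 5b). Since $1/M_q(\lambda)$ is analytic at each real $q>-\gamma$, we get $E\,R_\lambda^{-p}=1/M_{-p}(\lambda)<\infty$ for $p<\gamma$. Monotone convergence yields $E\,R_\lambda^{-\gamma}=\infty$. The same then holds for $R=SR_\lambda$.

To prove (8), use (10) to write $G_{-\gamma}(\lambda)=0$ as

$$\frac1\gamma=\frac1{2\Gamma(1-\frac\gamma2)}\sum_{n\ge1}\Gamma\Big(\frac{n-\gamma}2\Big)\frac{\Gamma(\frac{d+n-\gamma}2)}{\Gamma(\frac{d-\gamma}2)}\frac{(2\lambda)^n}{n!}. \tag{13}$$

All terms are positive. Keep those with $n=2j$, and use

$$(1-\tfrac\gamma2)_{j-1}\ge(\tfrac12)_{j-1},\qquad(\tfrac{d-\gamma}2)_j\ge(k)_j,\qquad(2j)!=4^j(\tfrac12)_j\,j!\,.$$

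This gives

$$\frac1\gamma\ge\sum_{j\ge1}\frac{(k)_j\,\lambda^{2j}}{(2j-1)\,j!}\ge k\lambda^2. \tag{14}$$

Let $J$ be negative binomial with $P(J=j)=(1-\lambda^2)^k(k)_j\lambda^{2j}/j!$, so that $EJ=k\lambda^2/(1-\lambda^2)$. By (14) and Jensen's inequality,

$$\frac2\gamma\ge1+\frac1\gamma\ge(1-\lambda^2)^{-k}\,E\frac1{2J+1}\ge\frac{(1-\lambda^2)^{1-k}}{1+(d-2)\lambda^2}.$$

This is the upper bound in (8).

For the lower bound we may assume $\gamma\le1/2$. We have $\Gamma(1-\gamma/2)\ge1$, and log-convexity of $\Gamma$ gives, for $n\geq1$,

$$\Gamma\Big(\frac{n-\gamma}2\Big)\le\Gamma\Big(\frac14\Big)\Gamma\Big(\frac{n+1}2\Big),\qquad\frac{\Gamma(\frac{d+n-\gamma}2)}{\Gamma(\frac{d-\gamma}2)}\le\frac{\Gamma(\frac{d+n}2)}{\Gamma(\frac d2)}.$$

So (13) implies $1/\gamma\le\frac12\sqrt\pi\,\Gamma(\frac14)\,E\,e^{\lambda\chi_1\chi_d}$. Finally,

$$E\,e^{\lambda\chi_1\chi_d}\le2E\,e^{\lambda^2\chi_d^2/2}=2(1-\lambda^2)^{-d/2},$$

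and $\sqrt\pi\,\Gamma(\frac14)<7$. ∎

**Proof of Proposition 5.** (i) For integer $k$ we have (DLMF 15.8.6)

$$F(-k,b;c;z)=\frac{(b)_k}{(c)_k}(1-z)^k\sum_{j=0}^k\frac{(-k)_j(c-b)_j}{(1-b-k)_j\,j!}(1-z)^{-j}.$$

Inserting this in (4) with $b=k+1$ and $c=k+1-p$ gives the stated polynomial. It is the Krawtchouk polynomial of degree $k$ for the binomial distribution with $2k$ trials and success probability $(1-\lambda)/2$ (DLMF 18.20.6). As an orthogonal polynomial it has $k$ simple zeros in $(0,2k)$. Therefore

$$E\,R_\lambda^q=\frac1{M_q(\lambda)}=\prod_{j=1}^k\frac{p_j}{p_j+q}=E\Big(\prod_{j=1}^kV_j^{1/p_j}\Big)^q,$$

and both variables are bounded.

(ii) By Proposition 1 and (3), the first $d'$ coordinates of $A^{-1}(X-\mu)$ satisfy (2) with $m=0$, the same $R$, and the $d'$-dimensional version of $h$. Apply Proposition 2 and part (i) in dimension $d'$. This shows that $-\log R$ has an independent exponential summand with rate $\gamma_{d'}(\lambda)$.

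Its density is thus at most $\gamma_{d'}(\lambda)$, which gives the first inequality. The second follows from (14) and $d'\ge d-1$. ∎

**Proof of Proposition 6.** Let $Q_p(v)$ be the $p$-quantile of $v^TX$. By our assumptions it is strictly increasing in $p$, and continuous in $p$ and in $v$. The function $s_a$ is continuous as well, by dominated convergence. We have

$$D_\alpha=\{x:v^Tx\le Q_{1-\alpha}(v)\ \text{for all }v\},$$

$$\{\mathrm{DO}\le t\}=\{x:v^Tx\le m(v)+t\,s_a(v)\ \text{for all }v\}.$$

Assume (i), normalized so that $s=s_a$. Then (2) gives $Q_{1-\alpha}(v)=m(v)+t_\alpha s_a(v)$, where $t_\alpha>0$ is the $1-2\alpha$ quantile of $R$. So $D_\alpha=\{\mathrm{DO}\le t_\alpha\}$, and (7) yields (ii) and (iii). The formula for the depth follows from (1) and (2).

For the converses we use a standard observation. If $\varphi$ is continuous on the unit sphere and $\{x:v^Tx\le\varphi(v)\text{ for all unit }v\}$ is smooth, then $\varphi$ is its support function. To see this, fix $v$ and take a point $x$ of the body that maximizes $v^Tx$. As $x$ is on the boundary, compactness gives a unit vector $w$ with $w^Tx=\varphi(w)$. Both $v$ and $w$ are outer normals at $x$, so $w=v$.

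Under (ii) or (iii), it follows that $Q_{1-\alpha}$ is the support function of $D_\alpha$. Letting $\alpha\uparrow1/2$ shows that $m$ is sublinear. Being odd it is linear, so the DO vanishes at a point. By Proposition 3(ii), it remains to prove that $X$ is balanced.

Under (ii), applying the observation to the second description of $D_\alpha$ gives $Q_{1-\alpha}(v)=m(v)+t_\alpha s_a(v)$ for all $v$ and $\alpha$. So $X$ is balanced.

Under (iii) we have $Q_{1-\alpha}(v)=v^T\mu+t_\alpha h_K(v)$, where $h_K$ is the support function of $K$. Strict monotonicity in $\alpha$ shows that $h_K$ has no zero on the sphere. The sphere is connected and $h_K(v)+h_K(-v)>0$, so $h_K>0$.

Letting $\alpha\uparrow1/2$ gives $m(v)=v^T\mu+t_0h_K(v)$ for some $t_0\geq 0$, and $t_0=0$ because $m$ is odd. Hence (2) holds with $s=h_K$. ∎
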